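\documentclass{lmcs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newcommand{\da}{{\downarrow}}
\newcommand{\f}[1]{\mathit{#1}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Rh}{R^{\mathrm{hom}}}

\keywords{Term Rewriting, Security Protocols, Static Equivalence, Deduction, Tree-Width}

\begin{document}

\title[Static Equivalence for Single-Track Systems]{Static Equivalence Is Decidable for Single-Track Rewrite Systems, Although Static Inclusion Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce single-track term rewrite systems. These are convergent constructor--destructor systems with two syntactic restrictions. Every variable of a right-hand side occurs exactly once on each side of its rule. Every group of arguments linked by shared variables passes on at most one subterm, apart from designated header fields. Right-hand sides may have any depth, so an attacker can push and pop data inside a message that it cannot read. The class contains blind signatures, malleable and prefix encryption, re-encryption and hash length extension.

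We prove that deduction and static equivalence are decidable for this class, also with private function symbols. Both remain decidable after adding one layer of deterministic homomorphic encryption under which every public operation of the base system can be evaluated. In contrast, static inclusion, the one-sided version of static equivalence, is undecidable for a fixed single-track system. The usual method of reducing each frame to finitely many tests therefore cannot give our result. Our proof combines a pumping argument with a tree-width bound. We also give a fixed contracting convergent system for which both knowledge problems are undecidable, contrary to a result stated by Bunch et al.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we define a syntactic class of term rewrite systems, the single-track systems, and decide the two standard knowledge problems of protocol analysis for it. \emph{Deduction} asks whether an attacker can compute a given message from those it has observed. \emph{Static equivalence} asks whether two sequences of messages satisfy the same equality tests.

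Both problems are undecidable for convergent systems in general and decidable for subterm convergent ones~\cite{AC06}. Many primitives are not subterm convergent, and they have largely been treated one at a time~\cite{AC06,BBC11,CDK12,BCD13}. Bunch, Dwyer Satterfield, Erbatur, Marshall and Ringeissen~\cite{BDE26} asked for a syntactic class that would replace these individual arguments. Starting from the graph minor relation, they proposed the graph-embedded systems and their contracting subclass. They left open how far the latter can be enlarged, and whether graph minor ideas can reach theories that are not graph-embedded.

Typical examples of such theories let the attacker \emph{enlarge} a part of a message that it cannot read:
\[
\f{renc}(\f{penc}(x,y,z),z')\to \f{penc}(x,y,f(z,z')),\qquad
\f{ext}(\f{hash}(x),y)\to \f{hash}(\langle x,y\rangle).
\]
The first rule is re-encryption, and the second is hash length extension. If further rules remove what has been added, a ciphertext becomes a hidden stack, or a hidden tree, which the attacker can drive through infinitely many states. Static equivalence then asks whether two infinite-state structures are isomorphic. Our results are as follows.

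\begin{itemize}
\item Deduction and static equivalence are decidable for single-track systems (Theorems~\ref{thm:ded} and~\ref{thm:main}). These are convergent constructor--destructor systems in which the data kept by a rule is neither copied nor compared, and each linked group of arguments contributes at most one piece of it besides header fields. The system is part of the input, and function symbols may be private.
\item Both problems stay decidable when a single-track system is extended by one layer of deterministic homomorphic encryption for all of its public operations (Theorem~\ref{thm:hom}).
\item For one fixed single-track system and one fixed frame $\phi$, it is undecidable whether a given frame satisfies all the tests that $\phi$ satisfies (Theorem~\ref{thm:incl}). So static equivalence is decidable although its two halves are not.
\item Both knowledge problems are undecidable for a fixed contracting convergent system (Theorem~\ref{thm:contr}). The main decidability result of~\cite{BDE26} thus does not hold as stated.
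\end{itemize}

The decision procedure has to use both halves of the equivalence at once. We show that a recipe which builds a large amount of data and later destroys it can be pumped without changing its value. Hence the recipes that are economical in one frame are also economical in every \emph{equivalent} frame, and on such recipes a finite automaton can follow the evaluation. The tests between economical recipes form an infinite family of graphs of bounded tree-width, so they exclude a fixed grid as a minor~\cite{RS86}. This lets us check all of them together.

The class does not contain every subterm convergent system, nor the theories of addition and trap-door commitment considered in~\cite{BDE26}. We prove decidability only and make no claim about complexity.

\paragraph*{Paper Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:st} defines single-track systems and proves the pumping lemma. Section~\ref{sec:undec} gives the undecidability results and Section~\ref{sec:dec} the decision procedures. Section~\ref{sec:hom} adds homomorphic encryption. Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:concl} concludes.

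\section{Preliminaries}\label{sec:prelim}

Our rewriting notation follows~\cite{BN98}. A signature $\Sigma$ consists of finitely many function symbols and infinitely many further constants, called \emph{names}. Rules may contain names. The \emph{height} of a term or tree is the number of nodes on a longest branch.

\paragraph*{Rewrite Relations}
The symbols are divided into \emph{constructors}, which include the names, and \emph{destructors}. A \emph{destructor TRS} is a finite term rewrite system (TRS) in which every left-hand side is rooted by a destructor, and every other occurrence of a destructor in a rule is the root of a ground irreducible term. Suppose such a TRS is convergent and $t_1,\dots,t_n$ are normal forms. Then either $f(t_1,\dots,t_n)$ is a normal form, or some rule applies at its root, and any such rule produces the normal form in one step. As in~\cite{AC06,BDE26}, an irreducible term containing destructors is an ordinary message.

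\paragraph*{Notions of Knowledge}
A \emph{frame} $\phi=\nu\tilde n.\sigma$ consists of a finite set of names $\tilde n$ and a substitution $\sigma$ mapping finitely many \emph{frame variables} to ground normal forms. We write $st(\phi)$ for the set of subterms of these normal forms. A finite set of symbols containing $\tilde n$ is \emph{private}, and all other symbols are \emph{public}. A \emph{recipe} $\zeta$ is a term over public symbols and frame variables. Its \emph{value} in $\phi$ is $(\zeta\sigma)\da$. A ground term $t$ is \emph{deducible} if $t\da$ is the value of a recipe. A \emph{test} is an equation between two recipes, and it \emph{holds} in $\phi$ if they have the same value.

\begin{defi}[Static Inclusion and Equivalence]
Let $\phi$ and $\psi$ have the same frame variables and private symbols. We write $\phi\sqsubseteq\psi$ if every test that holds in $\phi$ holds in $\psi$. The frames are \emph{statically equivalent}, written $\phi\approx\psi$, if $\phi\sqsubseteq\psi$ and $\psi\sqsubseteq\phi$.
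\end{defi}

The definition also makes sense when each frame is evaluated by its own TRS. We allow this in Section~\ref{sec:dec}, because Section~\ref{sec:hom} needs it.

\paragraph*{Some Graph Theory}
A \emph{tree decomposition} of a graph is a tree whose nodes carry sets of vertices, called \emph{bags}. Every vertex and every edge must lie in a bag, and the bags containing a given vertex must be connected. The \emph{tree-width} is the least possible size of a largest bag, minus one.

We use standard facts on finite tree automata and monadic second-order logic (MSO), and the following consequence of the theorems of Courcelle and Parikh.

\begin{thmC}[{\cite[Chapter~7]{CE12}}]\label{thm:parikh}
Let $w$ be an integer and $\Theta(X_1,\dots,X_m)$ an MSO formula on finite labelled graphs. The set of tuples $(|A_1|,\dots,|A_m|)$ such that $\Theta(A_1,\dots,A_m)$ holds in some graph of tree-width at most $w$ is effectively semilinear.
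\end{thmC}

In particular, one can decide whether this set contains a solution of a given system of linear equations.

\section{Single-Track Systems}\label{sec:st}

Fix for each constructor a possibly empty set of argument places, its \emph{header} places. An argument in such a place is a \emph{header argument}. A position of a term is \emph{open} if it is not at or below any header argument. A \emph{header position} is the position of a header argument of a subterm that is itself at an open position.

Consider a rule $f(l_1,\dots,l_n)\to r$. The variables of $r$ are its \emph{survivors}, and its other variables are \emph{discarded}. Link two arguments $l_i,l_j$ when they share a variable. The connected components are the \emph{blocks} of the rule.

\begin{defi}[Single-Track TRS]\label{def:st}
The rule is \emph{single-track} if the following hold.
\begin{itemize}
\item[(S1)] Every survivor occurs exactly once on each side.
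\item[(S2)] For every block with two or more survivors there is an open position $p$ of $r$ such that each survivor of the block is of one of the following kinds, and at most one is of kind~(b):
\begin{itemize}
\item[(a)] it is at a header position of its $l_i$ and is a header argument of $r|_p$;
\item[(b)] it is at an open position of its $l_i$ and at an open position of $r|_p$.
\end{itemize}
\end{itemize}
In a block with two or more survivors, those of kind (a) are \emph{carried}. All other survivors of the rule are \emph{main}, so a block has at most one main survivor. A TRS is \emph{single-track} if it is a convergent destructor TRS whose rules are all single-track for one choice of header places.
\end{defi}

\begin{exa}
Condition (S2) is void if no block has two survivors. This covers the usual rules for projection, decryption and signature verification. It also covers hash length extension and malleable encryption, $\f{mal}(\f{enc}(x,y),z)\to\f{enc}(z,y)$.
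\end{exa}

\begin{exa}
The following rules are single-track, with header arguments underlined:
\begin{align*}
\f{unblind}(\f{sign}(\f{blind}(x,y),\underline z),y)&\to \f{sign}(x,\underline z) &&\text{(blind signatures)}\\
\f{renc}(\f{penc}(\underline x,\underline y,z),z')&\to \f{penc}(\underline x,\underline y,f(z,z')) &&\text{(re-encryption)}\\
\f{rekey}(\f{sig}(\underline x,y),z)&\to \f{sig}(\underline x,f(y,z)) &&\text{(key re-randomization)}\\
\f{prefix}(\f{enc}(\langle x,y\rangle,\underline z))&\to \f{enc}(x,\underline z) &&\text{(prefix)}\\
\f{append}(\f{enc}(x,\underline z),y)&\to \f{enc}(\langle x,y\rangle,\underline z) &&\text{(appending)}
\end{align*}
The last two turn a ciphertext into a stack. Definition~\ref{def:st} is checked rule by rule, so all the rules in these two examples may be used together.
\end{exa}

\subsection{Runs and Computations}

An \emph{operation} is a single-track rule, written $f(l_1,\dots,l_n)\Rightarrow r$, in which $f$ may now be any symbol or a frame variable. For the rest of this section, fix a finite set $O$ of operations.

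\emph{Runs} over $O$ are defined inductively. Let $\omega\in O$ be $f(l_1,\dots,l_n)\Rightarrow r$, and let $\rho_1,\dots,\rho_n$ be runs with results $l_1\theta,\dots,l_n\theta$ and recipes $\zeta_1,\dots,\zeta_n$. Then $\omega(\rho_1,\dots,\rho_n)$ is a run, with \emph{result} $r\theta$ and \emph{recipe} $f(\zeta_1,\dots,\zeta_n)$.

We split each operation into a fixed tree of \emph{steps}, so that symbols are created one at a time. A step outputs a \emph{configuration} $q(t;h_1,\dots,h_m)$, consisting of a state $q$, a \emph{main term} $t$, which may be absent, and \emph{headers} $h_i$. The tree for $f(l_1,\dots,l_n)\Rightarrow r$ takes the inputs $\out(l_i\theta;)$ and outputs $\out(r\theta;)$. Each of its steps other than the root has a state of its own. If $r$ is a variable, the tree is a single \emph{match step} with $n$ inputs. Otherwise it is formed as follows.
\begin{itemize}
\item There is one \emph{match step} for each block. It matches the arguments of the block. It outputs the value of the main survivor, if any, as its main term, and the values of the carried survivors as headers.
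\item There is one \emph{build step} for each non-variable position $p'$ of $r$, and these steps are arranged like $r$. The step outputs $r|_{p'}\theta$ as its main term, and passes on the headers that it has received and not used.
\item A match step is a child of the build step just above its main survivor. If it has only carried survivors, it is a child of the build step at the position $p$ of (S2). If it has no survivors, it is a child of the root.
\end{itemize}
By (S2), every header reaches the build step that uses it. A \emph{computation} is a finite tree of steps in which each step receives inputs in the states it expects and every match succeeds. Computations ending in state $\out$ correspond bijectively to runs, and we identify them. We write $s\le s'$ if the step $s'$ lies on the path from $s$ to the root.

Each build step creates one symbol occurrence. We call it a \emph{cell} and identify it with the step. By (S1), cells are never copied. A cell is \emph{alive} at the steps whose configuration contains it. These steps form an initial part of its path to the root. A match step \emph{kills} the cells of its inputs that lie outside the values of the survivors. The term $t_c$ rooted at a cell $c$ consists of the same cells wherever $c$ is alive, and all of them are $\le c$. A \emph{header cell} of a configuration is the root of one of its headers, or the root of a header argument of one of its cells. We use two facts throughout.
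\begin{itemize}
\item[(F1)] Let $c$ be alive at $s$ and at $s'\ge s$. If $t_c$ is replaced by any term in the configuration at $s$, then the steps up to $s'$ still succeed, and their configurations undergo the same replacement.
\item[(F2)] If $g$ is a header cell at $s$, then at some step $\le s$ the whole configuration has the form $q(t_g;)$, with root cell $g$. We write $o(g)$ for the lowest such step.
\end{itemize}
Fact (F1) holds because a survivor occurs only once on the left, so its value is never inspected. Fact (F2) follows by induction on $s$. A match step creates no new header cell. In a build step, a header argument of the new cell is either a received header or the main term of a child. Such a child outputs no headers, because a main survivor that is accompanied by carried ones is at an open position of $r$.

\subsection{Some Properties of Single-Track Systems}

We first isolate the part of a computation that is responsible for a given subterm.

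\begin{defi}[Factory]
A \emph{factory} of \emph{type} $(q;q_1,\dots,q_m)$ for a term $u$ is a tree of steps with $m$ holes which, for all ground terms $h_i$ supplied as $q_i(h_i;)$ at the holes, succeeds with output $q(u;h_1,\dots,h_m)$.

Let $c$ be a cell, and let $g_1,\dots,g_m$ be the roots of the headers output by the step $c$. We write $F(c)$ for the subtree of the computation at $c$ with the subtrees at $o(g_1),\dots,o(g_m)$ removed.
\end{defi}

The removed subtrees are disjoint, since $o(g_i)\le o(g_j)$ would put $g_i$ in $t_{g_j}$. By (F1), $F(c)$ is a factory for $t_c$. There are finitely many types. By (F1) again, we may replace $F(c)$ by any factory of the same type, say for $u$. All steps at which $c$ was alive then still succeed, with $u$ in the place of $t_c$.

\begin{lem}\label{lem:laminar}
Let $c\ne c'$ be cells alive at the same step. If $c'$ is in $t_c$, then $F(c')\subsetneq F(c)$. If neither cell is in the term of the other, then $F(c)\cap F(c')=\emptyset$.
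\end{lem}

\begin{proof}
Let $c'$ be in $t_c$, so that $c'<c$. Let $g$ be the root of a header at $c$. We must show that $F(c')$ avoids the subtree at $o(g)$. This is clear if $c'$ and $o(g)$ are incomparable. We cannot have $c'\le o(g)$, since $c'$ would then be in $t_g$. So suppose $o(g)<c'$. Then $g$ is alive at $c'$ and is not in $t_{c'}$. Hence it is in $t_{g'}$ for the root $g'$ of a header at $c'$. If $g=g'$, we are done. Otherwise $o(g)$ and $g'$ both lie on the path from $g$ to $c'$. The cell $g'$ is alive from the step $g'$ up to $c'$ and is not in $t_g$. Thus $o(g)<g'\le o(g')$, and the subtree at $o(g)$ has been removed from $F(c')$.

For the second claim we may assume $c'<c$, as incomparable steps have disjoint subtrees. Then $c'$ is alive at $c$ and is not in $t_c$. So it is in $t_g$ for the root $g$ of a header at $c$, and $c'\le g\le o(g)$.
\end{proof}

A cell of a run is \emph{final} if it belongs to the result, and \emph{lost} otherwise. The \emph{loss} of the run is the largest number of lost cells in one configuration. The loss of a subrun is at most that of the run.

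\begin{lem}[Pumping]\label{lem:pump}
Let $\mathcal A$ be a complete deterministic bottom-up tree automaton on recipes. One can compute an integer $k$ from $O$ and $\mathcal A$ with the following property. If a run $\rho$ has loss greater than $k$, then infinitely many runs have the same result as $\rho$ and a recipe on which $\mathcal A$ reaches the same state. One of them has fewer steps than $\rho$.
\end{lem}

\begin{proof}
Split $\out$ into one state for each state of $\mathcal A$. Make one copy of the steps of each operation for each tuple of $\mathcal A$-states at its arguments. Everything above remains valid, and it now suffices to find computations with the same last configuration as $\rho$. Let $T$ be the number of types, let $m\ge 1$ bound the number of occurrences of a variable in a left-hand side, and let $k_1=T^m$.

\smallskip\noindent
\emph{Case 1: some match step binds a discarded variable to a term $t$ of height greater than $k_1$.}
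The inputs of this step contain one copy of $t$ for each occurrence of the variable. Associate with each position of $t$ the tuple of types of the factories of the cells at that position in these copies. Two positions on a longest branch receive the same tuple. Let $c_j$ and $c'_j$ be the cells at the upper and the lower position in the $j$-th copy. There are a term $v$ and a context $D$ such that $t_{c'_j}=v$ and $t_{c_j}=D[v]$ for all $j$.

By Lemma~\ref{lem:laminar}, $F(c'_j)\subsetneq F(c_j)$, and the $F(c_j)$ are pairwise disjoint. Let $E_j^0=F(c'_j)$, and let $E_j^{n+1}$ be $F(c_j)$ with $F(c'_j)$ replaced by $E_j^n$. By induction and (F1), $E_j^n$ is a factory for $D^n[v]$ of the same type as $F(c_j)$. Replace every $F(c_j)$ by $E_j^n$. All copies of $t$ change in the same way, so the match step succeeds with its old output. The number of steps increases strictly with $n$, and $n=1$ gives $\rho$.

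\smallskip\noindent
\emph{Case 2: all values of discarded variables have height at most $k_1$.}
Let $\ell$ bound the heights of the left-hand sides. Call a term \emph{short} if its height is at most $k_1+\ell$. There are finitely many short terms over the symbols of $O$. If a match step kills all cells of some $t_c$, then $t_c$ is short.

Within a configuration, the parent of a lost cell is lost. So for any prescribed $N$, a large enough loss gives a step $s$ whose configuration contains lost cells $c_0,\dots,c_N$, each an argument of the previous one. Call such a cell \emph{exposed} if it is the root of the main term at some step $\ge s$.

\smallskip\noindent
\emph{Claim 1. If $i+2\ell+k_1\le N$, then one of $c_{i+1},\dots,c_{i+2\ell}$ is exposed.}
The terms rooted at $c_i,\dots,c_{i+2\ell}$ are too high to lie in a discarded value. Hence the step that kills $c_i$ binds a survivor to the term at some $c'$ among $c_{i+1},\dots,c_{i+\ell}$. If this survivor is main, then $c'$ is exposed. Otherwise $c'$ is a header cell, and it stays one until it is exposed or killed. If it is killed, the same reasoning gives a survivor rooted at one of the next $\ell$ cells. That survivor lies strictly inside a header argument. By (S2) it is the only survivor of its block, so it is main. This proves the claim.

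\smallskip
We thus obtain exposed cells $b_1,\dots,b_M$, in their order along the chain, with $M$ as large as we wish. Let $e_i\ge s$ be a step at which $b_i$ is the root of the main term. Since $b_i$ is no longer alive at $e_{i+1}$,
\[
b_M<\dots<b_1\le s\le e_1<\dots<e_M .
\]
Write $q_i(t_{b_i};\bar h_i)$ and $q'_i(t_{b_i};\bar h'_i)$ for the configurations at $b_i$ and at $e_i$.

\smallskip\noindent
\emph{Claim 2. Every term in $\bar h_i$ or $\bar h'_i$ is short or belongs to $\bar h'_M$.}
Let $g$ be the root of such a header, at the step $s'\in\{b_i,e_i\}$. From $s'$ to $e_M$ the cell $b_M$ is alive, and $t_{b_M}$ shares no cell with $t_g$. Consider a match step on this path that receives $g$ as a header cell. The input containing $g$ also contains $b_M$. So if some survivor is rooted in $t_g$, then its block has a second survivor, which contains $b_M$. By (S2) the first survivor is then carried and is rooted at $g$ itself. It follows that $g$ stays a header cell up to $e_M$, unless one step kills all of $t_g$. In that case $t_g$ is short.

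Otherwise $g$ is in $t_{g'}$ for the root $g'$ of a header at $e_M$. Suppose $g\ne g'$. As $g$ has no parent at $s'$, we have $s'<g'\le o(g')\le e_M$. Then $b_M$ is alive at $o(g')$ and so is in $t_{g'}$. This is impossible, because $b_M$ is the root of the main term at $e_M$. Hence $g=g'$, which proves the claim.

\smallskip
By Claim 2, the number of distinct tuples $(q_i,\bar h_i,q'_i,\bar h'_i)$ has a computable bound. Choose $k$ so that $M$ exceeds it. Then some $i<j$ have the same tuple $(q,\bar h,q',\bar h')$. Cut the computation at $b_j$, $b_i$, $e_i$ and $e_j$ to write it as $C[V[S[U[P]]]]$, and let $t_{b_i}=D[t_{b_j}]$. By (F1), for every ground term $x$,
\begin{align*}
U &\text{ maps } q(x;\bar h) \text{ to } q(D[x];\bar h),\\
S &\text{ maps } q(x;\bar h) \text{ to } q'(x;\bar h'),\\
V &\text{ maps } q'(D[x];\bar h') \text{ to } q'(x;\bar h').
\end{align*}
So each $C[V^n[S[U^n[P]]]]$, $n\ge0$, is a computation with the same last configuration as $\rho$. The number of steps increases strictly with $n$, and $n=1$ gives $\rho$.
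\end{proof}

\section{Undecidable Knowledge Problems}\label{sec:undec}

There is a fixed list of pairs $(\alpha_i,\beta_i)$, $1\le i\le n$, of non-empty words over $\{a,b\}$ for which the following problem is undecidable. Given words $\alpha_0,\beta_0$, is there a possibly empty sequence $I=i_1\cdots i_m$ with $\alpha_I\alpha_0=\beta_I\beta_0$? Here $\alpha_I=\alpha_{i_1}\cdots\alpha_{i_m}$, and likewise for $\beta_I$. This is the mirror image of the modified Post correspondence problem for a universal machine, in which only the initial pair depends on the input~\cite{HU79}. We call $(\alpha_0,\beta_0)$ \emph{solvable} if $I$ exists, and we read words as sequences of unary constructors. In this section only restricted names are private.

\begin{thm}\label{thm:incl}
There are a single-track TRS and a frame $\phi$ for which it is undecidable whether a given frame $\psi$ satisfies $\phi\sqsubseteq\psi$.
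\end{thm}

\begin{proof}
Let $M_1$ be a deterministic pushdown automaton, with total transitions and no $\varepsilon$-moves, that behaves as follows. Started with stack $\alpha_0$, it accepts by final state exactly the words $i_m\cdots i_1\,\alpha_I\alpha_0\,\$$. It pushes $\alpha_i$ on reading $i$, and then compares the remaining input with its stack. Let $M_2$ do the same for the $\beta_i$, with a disjoint set of states. Write configurations as terms $p(\gamma(\bot))$, where $p$ is the state and $\gamma$ the stack.

For each input letter $e$ take a destructor $d_e$. Express the transitions on $e$ by rules $d_e(p(c(x)))\to p'(\gamma(x))$, for $c\in\{a,b\}$, and $d_e(p(\bot))\to p'(\gamma(\bot))$. Add the rules
\[
d_e(P_j(x))\to P_j(g_e(x)),\qquad \f{cmp}(P_1(x),P_2(x))\to \f{ok},\qquad \f{cmp}(p_1(x),p_2(y))\to \f{ok},
\]
for $j=1,2$ and for all states $p_1$ of $M_1$ and $p_2$ of $M_2$ that are not both final. Every rule removes a destructor, there are no overlaps, (S1) holds, and no rule has two survivors. So the system is single-track.

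Let $\phi=\nu s.\{w_1\mapsto P_1(s),w_2\mapsto P_2(s)\}$. Let $\psi$ map $w_1$ and $w_2$ to the initial configurations with stacks $\alpha_0$ and $\beta_0$. For an input word $u$, write $d_u$ and $g_u$ for the successive application of the symbols for its letters. The pair $(\alpha_0,\beta_0)$ is solvable exactly when both automata accept some word $u$. In that case $\f{cmp}(d_u(w_1),d_u(w_2))=\f{ok}$ holds in $\phi$ and fails in $\psi$.

Suppose now that there is no such word. Every value in $\phi$ is built by public symbols from the \emph{special} terms $P_j(g_u(s))$. Let $\pi$ replace each $P_j(g_u(s))$ by the configuration of $M_j$ after reading $u$. Consider a rule instance whose arguments are values in $\phi$. If its pattern does not enter a special term, then $\pi$ maps it to an instance of the same rule. If $d_e$ is applied to a special term, then $\pi$ maps the step to a transition. If $\f{cmp}$ reduces with a special argument, then both arguments are special with the same $u$, because $g_u(s)$ is not deducible. Their images are not both final, so $\f{cmp}$ reduces to $\f{ok}$ on them too. By induction on recipes, the value of a recipe in $\psi$ is the normal form of the $\pi$-image of its value in $\phi$. Hence $\phi\sqsubseteq\psi$.
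\end{proof}

Condition (S2) cannot simply be dropped.

\begin{lem}
Static equivalence is undecidable for a fixed convergent destructor TRS that satisfies (S1) and has at most two survivors in each rule.
\end{lem}

\begin{proof}
Take the rules $d_i(G(x,y))\to G(\alpha_i(x),\beta_i(y))$ and $\f{cmp}(G(x,x))\to\f{ok}$. With $s$ and $s'$ restricted, compare the frames $\{w\mapsto G(\alpha_0(s),\beta_0(s'))\}$ and $\{w\mapsto G(\alpha_0(s),\beta_0(s))\}$. A solution gives a test $\f{cmp}(\cdots)=\f{ok}$ that holds only in the second.

The values in the first frame are built by public symbols from terms $G(\alpha_I\alpha_0(s),\beta_I\beta_0(s'))$. Replacing $s'$ by $s$ is injective on them, as the nearest $G$ above an occurrence tells which name it was. If there is no solution, this replacement commutes with evaluation, and the frames are equivalent.
\end{proof}

We turn to the contracting systems of~\cite[Definition~5.5]{BDE26}. We need only the following sufficient condition, which is part of that definition. A TRS is contracting if, for each of its rules $l\to r$ that is not subterm, there are a linear term $g$, a term $g'$ of depth one and a substitution $\tau$ ranging over variables such that:
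\begin{itemize}
\item $g\tau$ is a subterm of $l$, and $r=g'\tau$;
\item $g'$ is obtained from $g$ by one or more steps, each replacing a subterm $f(x_1,\dots,x_m)$, whose arguments are variables, by some $x_i$;
\item for each such step, the TRS has a \emph{projecting rule} $C[f(x_1,\dots,x_m)]\to x_i$ in which $x_i$ does not occur in $C$.
\end{itemize}
The next proof adapts the locked encoding used for graph-embedded systems in~\cite[Section~4]{BDE26}.

\begin{thm}\label{thm:contr}
There is a contracting convergent TRS for which deduction and static equivalence are both undecidable.
\end{thm}

\begin{proof}
Take the rules $p_a(a(x))\to x$, $p_b(b(x))\to x$, $\f{dec}(\f{enc}(z,y),y)\to z$, and
\begin{align*}
\f{start}(G(x,x,\f{enc}(z,y)))&\to G(x,x,z),\\
d_i(G(\alpha_i(x),\beta_i(y),z))&\to G(x,y,z)\qquad(1\le i\le n).
\end{align*}
They reduce size and do not overlap, so the system is convergent. It is contracting: take $g=G(x_1,x_2,\f{enc}(z,y))$ for $\f{start}$ and $g=G(\alpha_i(x),\beta_i(y),z)$ for $d_i$. The first three rules are the projecting rules.

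Let $\phi=\nu s,k.\{w\mapsto\f{enc}(s,k)\}$ and $t=G(\alpha_0(c),\beta_0(c),s)$, with $c$ a public constant. If $I$ is a solution, let $u=\alpha_I\alpha_0(c)$. Applying $d_{i_1},\dots,d_{i_m}$ in turn to $\f{start}(G(u,u,w))$ gives $t$.

Conversely, let $W$ be the least set of terms that contains $\f{enc}(s,k)$, is closed under public symbols, and contains $G(u,v,s)$ whenever $u,v\in W$ and $\alpha_I(u)=\beta_I(v)$ for some $I$. Then $s,k\notin W$. A rule applied to arguments in $W$ has its result in $W$:
\begin{itemize}
\item for $p_a$ and $p_b$ this is immediate, and for $\f{dec}$ it follows from $k\notin W$;
\item for $\f{start}$ we have $x\in W$, and either $z\in W$ or $z=s$, in which case we take $I$ empty;
\item for $d_i$ we have $x,y\in W$, and either $z\in W$ or $z=s$, in which case we extend $I$ by $i$.
\end{itemize}
So all values lie in $W$, and $t$ is deducible only if $(\alpha_0,\beta_0)$ is solvable.

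For static equivalence, take a free unary symbol $H$ and a further restricted name $s'$. Extend $\phi$ once by $w'\mapsto H(t)$ and once by $w'\mapsto H(s')$. If $\zeta$ is a recipe for $t$ in $\phi$, the test $H(\zeta)=w'$ separates the two extensions. If there is no solution, adding $H(t)$ to the generators of $W$ shows that $t$ is not deducible from the first extension either. Replacing $H(t)$ by $H(s')$ is then injective on values and commutes with evaluation, so the extensions are equivalent.
\end{proof}

\begin{rem}
Theorem~\ref{thm:contr} contradicts~\cite[Corollary~5.19]{BDE26}, and hence the local stability theorem from which that corollary is derived. The gap is in the proof of~\cite[Lemma~5.17]{BDE26}, which takes the value of a deep variable to be deducible whenever a projecting rule leads to it. A projecting rule may need a key that the attacker lacks, as $\f{dec}$ does above.
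\end{rem}

\section{Decidable Knowledge Problems}\label{sec:dec}

Let $\phi$ and $\psi$ be frames over $\Sigma$, each evaluated by its own single-track TRS. Let $\sharp$ be a new public unary constructor. Let $\Sigma_0$ be the finite signature that consists of $\sharp$, the function symbols of $\Sigma$, the names occurring in the input, and one public name $n_0$.

\subsection{Clean Recipes}

Let $\mathcal G$ consist of $st(\phi)$ and of the ground subterms of all $l_i$ and $r$, for the rules $d(l_1,\dots,l_n)\to r$ of the TRS of $\phi$. This is a finite subterm-closed set of normal forms. A node of a recipe is \emph{stuck} if its label is a destructor, no rule applies to the values of its arguments in $\phi$, and its value is not in $\mathcal G$. A recipe or test is \emph{clean} if it has no stuck node. A test is \emph{violating} if it holds in $\phi$ and fails in $\psi$.

\begin{lem}\label{lem:clean}
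If there is a violating test over $\Sigma\cup\{\sharp\}$, then there are a clean violating test over $\Sigma$ and a clean violating test over $\Sigma_0$.
\end{lem}

\begin{proof}
Call a node \emph{bad} if it is stuck or labelled by $\sharp$. Take a violating test with the fewest bad nodes, and suppose it has one. Let $\xi=f(\xi_1,\dots,\xi_n)$ be a lowest bad subrecipe, with value $t\notin\mathcal G$ in $\phi$. Every bad subrecipe with value $t$ has the form $f(\xi'_1,\dots,\xi'_n)$, where the tests $\xi_i=\xi'_i$ hold in $\phi$. These tests have fewer bad nodes, so they hold in $\psi$. Thus all bad subrecipes with value $t$ in $\phi$ have a common value in $\psi$.

Replace the outermost ones by a fresh public name $n'$. The new test still fails in $\psi$, since equality modulo a TRS is preserved by substituting a term for a fresh name.

Let $\delta$ replace all occurrences of $t$ by $n'$. It is injective on terms without $n'$ and fixes $\mathcal G$. No non-variable subterm of an $l_i$ or $r$ has $t$ as an instance. Hence a rule applies to given arguments exactly when it applies to their $\delta$-images, and the results correspond under $\delta$. By induction, the new value in $\phi$ of each remaining node is the $\delta$-image of the old one. So the new test holds in $\phi$ and has fewer bad nodes, a contradiction.

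This gives a clean violating test over $\Sigma$. Now replace its distinct names outside $\Sigma_0$ by $\sharp(n_0),\sharp(\sharp(n_0)),\dots$. This replacement is injective on terms over $\Sigma$. It commutes with evaluation in both frames, because no rule mentions $\sharp$, and it preserves cleanness.
\end{proof}

We associate two finite sets of operations with $\phi=\nu\tilde n.\sigma$. The set $O^+(\phi)$ contains:
\begin{itemize}
\item the rules whose root is public;
\item $w\Rightarrow w\sigma$ for each frame variable $w$;
\item the \emph{compositions} $f(x_1,\dots,x_n)\Rightarrow f(x_1,\dots,x_n)$ for all public $f\in\Sigma_0$.
\end{itemize}
The set $O(\phi)$ is obtained by replacing the composition for each public destructor $d$ by its instances $d(\bar t)\Rightarrow d(\bar t)$ with $d(\bar t)\in\mathcal G$.

The result of a run over $O^+(\phi)$ equals the value of its recipe modulo the TRS. Order $O^+(\phi)$ so that compositions come last. Every recipe over $\Sigma_0$ then has a \emph{normal run}, which uses the first applicable operation at each node and whose result is exactly the value. The result of a run over $O(\phi)$ is always a normal form, and so it is the value of its recipe. Every clean recipe over $\Sigma_0$ has a run over $O(\phi)$.

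\subsection{Tight Runs}

In this subsection $O$ is any finite set of operations.

\begin{lem}\label{lem:mso}
For every $k$, the runs over $O$ with loss at most $k$ form an effectively regular tree language. One can construct MSO formulas that define, in the computation of any such run, the set of final cells and the relations ``$c'$ is the $i$-th argument of $c$'' between final cells.
\end{lem}

\begin{proof}
In each configuration, replace every maximal subterm made of final cells by a blank $\square$. The resulting \emph{pattern} has at most $k$ other symbols, so there are finitely many patterns. The labelling of steps by patterns satisfies three local conditions.
\begin{itemize}
\item The root has the pattern $\out(\square;)$.
\item A match step acts on patterns as it does on terms, and all blanks lie in the values of survivors.
\item A build step acts on patterns as it does on terms, except that it may output a blank for the new term if all arguments of the new cell are blanks.
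\end{itemize}
Conversely, a tree of steps with such a labelling is a computation, because no match inspects a blank. Blanks are never killed and visible cells never enter a blank. So the visible cells are exactly the lost ones, and the labelling is unique. An automaton, or an MSO formula, can guess and check it.

The final cells are the build steps that output a new blank. The argument relations are defined by following a blank up its branch until a build step absorbs it. Finally, regularity does not depend on whether a run is read as a tree of steps or of operations, since each operation expands to a fixed tree.
\end{proof}

Let $k$ be given by Lemma~\ref{lem:pump} for the one-state automaton. In a run with loss at most $k$, a configuration is determined by its set of final cells, its pattern, and the order in which the topmost final cells fill the blanks. So we can compute a bound $k^*$ on the number of distinct configurations with a given set of final cells.

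\begin{defi}[Tight Run]
A run is \emph{tight} if its loss is at most $k$ and no $k^*+1$ steps on one branch have the same set of final cells in their configurations.
\end{defi}

\begin{lem}\label{lem:tight}\hfill
\begin{enumerate}
\item Every result of a run is the result of a tight run.
\item A tight run with result $t$ has a computation of height at most $k^*(|t|+1)$.
\item The tight runs, and their recipes, form effectively regular tree languages.
\end{enumerate}
\end{lem}

\begin{proof}
Take a run with the fewest steps among those with a given result. By Lemma~\ref{lem:pump} its loss is at most $k$. No configuration repeats on a branch, since the part in between could be cut out. So the run is tight, which proves (1). The sets of final cells increase along a branch and have at most $|t|$ elements, which gives (2). The final cells at a step are those created in its subtree. So tightness is MSO-definable by Lemma~\ref{lem:mso}, and (3) follows by projection.
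\end{proof}

\begin{thm}\label{thm:ded}
Deduction is decidable for single-track TRSs, with the TRS and the private symbols as part of the input.
\end{thm}

\begin{proof}
In a recipe for the target $t$, names that do not occur in the input may be replaced by $n_0$. The free symbol $\sharp$ may be erased from it. So $t$ is deducible exactly when $t\da$ is the result of a run over $O^+(\phi)$. By Lemma~\ref{lem:tight}, only finitely many runs need to be examined.
\end{proof}

\subsection{Basic Tests Have Bounded Tree-Width}

\begin{defi}[Basic Test]
A \emph{basic tuple} of $\phi$ consists of an operation $f(l_1,\dots,l_n)\Rightarrow l_0$ of $O(\phi)$ and tight runs $\rho_0,\dots,\rho_n$ over $O(\phi)$ whose results are $l_0\theta,\dots,l_n\theta$ for one substitution $\theta$. Its \emph{basic test} is $f(\zeta_1,\dots,\zeta_n)=\zeta_0$, where $\zeta_i$ is the recipe of $\rho_i$.
\end{defi}

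Every basic test holds in $\phi$.

\begin{lem}\label{lem:basic}
If all basic tests of $\phi$ hold in $\psi$, then $\phi\sqsubseteq\psi$.
\end{lem}

\begin{proof}
We claim that if a run $\rho$ over $O(\phi)$ and a tight run $\rho_0$ have the same result, then their recipes have the same value in $\psi$. Replace the immediate subruns of $\rho$ by tight runs with the same results. By induction on $\rho$, this does not change the value in $\psi$. What remains to be shown is a basic test, so the claim follows.

The two sides of a clean test over $\Sigma_0$ that holds in $\phi$ have runs over $O(\phi)$ with the same result. Comparing both with one tight run shows that the test holds in $\psi$. Lemma~\ref{lem:clean} concludes the proof.
\end{proof}

Fix a basic tuple. An \emph{index} is a pair $(x,p)$, where $x$ is a variable of the operation and $p$ is a position of $x\theta$. Its \emph{copies} are the final cells of $\rho_0,\dots,\rho_n$ that lie at position $p$ below an occurrence of $x$ in $l_0,\dots,l_n$. The \emph{graph} of the tuple is the disjoint union of its $n+1$ computations, with a \emph{link} edge between any two copies of the same index. Labels record the operation, the steps, the order of children and the number of each run.

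\begin{lem}\label{lem:tw}
The graphs of the basic tuples of $\phi$ form an effectively MSO-definable class, and their tree-width has a computable bound.
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:mso} and~\ref{lem:tight}, a formula can state that the $n+1$ trees are tight runs whose results carry the symbols prescribed by $l_0,\dots,l_n$. It can also state that the links define a label-preserving isomorphism between the subterms at any two occurrences of a variable, and that there are no other links. This defines the class.

For the tree-width, ``bounded'' will mean bounded by a number computable from $O(\phi)$. Arrange the indices in a tree: below a new root $\top$, place the tree of positions of $x\theta$ for each variable $x$. This tree has bounded degree, and each index has boundedly many copies. For an index $i$, let $S_i$ be the union of the factories $F(c)$ of its copies. Let $S_\top$ be the set of all steps. By Lemma~\ref{lem:laminar}, $S_j\subseteq S_i$ when $j$ is below $i$, and $S_i\cap S_j=\emptyset$ when $i$ and $j$ are incomparable.

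Assign each step to the lowest $i$ for which it belongs to $S_i$. By the same lemma, the copies of $i$ are assigned to $i$. So no link leaves any $S_i$. A factory is left only by the edge above its root and by the edges at its holes. Hence boundedly many edges leave each $S_i$.

Let the bag $B_i$ contain the copies of $i$ and both ends of every edge that leaves $S_i$ or leaves $S_j$ for a child $j$ of $i$. These bags have bounded size. Suppose the ends of an edge are assigned to distinct nodes $i$ and $j$. That edge puts its ends into exactly the bags on the path from $i$ to $j$. So the bags containing a given step, if there are any, are connected and include the bag of the node to which the step is assigned.

The steps assigned to $i$ and not in $B_i$ induce a forest, and all their other neighbours are in $B_i$. Take a tree decomposition of this forest with bags of size at most two. Add $B_i$ to each of its bags, and attach it to $i$. Doing this for all $i$ gives a tree decomposition of bounded width.
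\end{proof}

\subsection{The Decision Procedure}

By Theorem~\ref{thm:incl}, we cannot decide whether all basic tests of $\phi$ hold in $\psi$. We decide a stronger property instead, and show that equivalent frames always have it.

Let $L$ be the regular language of recipes of tight runs over $O(\phi)$. Let $k'$ be given by Lemma~\ref{lem:pump} for the operations $O^+(\psi)$ and an automaton recognizing $L$.

\begin{lem}\label{lem:transfer}
If $\phi\approx\psi$, then every run over $O^+(\psi)$ whose recipe is in $L$ has loss at most $k'$.
\end{lem}

\begin{proof}
Otherwise Lemma~\ref{lem:pump} gives infinitely many runs over $O^+(\psi)$ with one result and with recipes in $L$. A recipe has finitely many runs, so infinitely many recipes in $L$ have the same value in $\psi$. By Lemma~\ref{lem:clean}, applied in both directions, the frames agree on all tests over $\Sigma_0$. So these recipes have the same value in $\phi$. We obtain infinitely many tight runs over $O(\phi)$ with one result, contradicting Lemma~\ref{lem:tight}(2).
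\end{proof}

The \emph{lazy run} over $O^+(\psi)$ of a recipe over $\Sigma_0$ is defined bottom-up. At each node it uses the first applicable operation for which the subrun at that node has loss at most $k'$. One always exists, since compositions and the operations for frame variables kill no cells. If the normal run has loss at most $k'$, then so do its subruns, and it coincides with the lazy run.

Consider a basic test $f(\zeta_1,\dots,\zeta_n)=\zeta_0$, and let $t_i$ be the result of the lazy run of $\zeta_i$. The test is \emph{confirmed} if there are an operation $f(l'_1,\dots,l'_n)\Rightarrow l'_0$ in $O^+(\psi)$ and a substitution $\theta'$ such that $t_i=l'_i\theta'$ for $0\le i\le n$. Write $\mathrm{Conf}(\phi,\psi)$ if every basic test of $\phi$ is confirmed.

\begin{lem}\label{lem:conf}\hfill
\begin{enumerate}
\item If $\mathrm{Conf}(\phi,\psi)$, then $\phi\sqsubseteq\psi$.
\item If $\phi\approx\psi$, then $\mathrm{Conf}(\phi,\psi)$.
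\item $\mathrm{Conf}(\phi,\psi)$ is decidable.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Each $t_i$ equals the value of $\zeta_i$ in $\psi$ modulo the TRS of $\psi$. So a confirmed test holds in $\psi$, and Lemma~\ref{lem:basic} applies.

(2) By Lemma~\ref{lem:transfer}, the lazy run of each $\zeta_i$ is its normal run, so $t_i$ is its value in $\psi$. The test holds in $\phi$, and so it holds in $\psi$ by Lemma~\ref{lem:clean}. The operation at the root of the normal run of $f(\zeta_1,\dots,\zeta_n)$ confirms it.

(3) We first define $t_0,\dots,t_n$ inside the graph of a basic tuple. The recipe $\zeta_i$ is MSO-definable in the computation $\rho_i$, its nodes being the steps with state $\out$. The runs over $O^+(\psi)$ with loss at most $k'$ form a regular language. So a deterministic bottom-up automaton reading $\zeta_i$ determines the operation that the lazy run uses at each node. The lazy computation has boundedly many steps for each node of $\zeta_i$. We may therefore represent its steps by pairs of a vertex and a tag from a fixed finite set. A set of steps then becomes a tuple of vertex sets, and its size is the sum of their sizes. By Lemma~\ref{lem:mso}, the cells of $t_i$, their labels and their argument relations are MSO-definable in this representation.

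The test is unconfirmed exactly when, for each of the finitely many operations $f(l'_1,\dots,l'_n)\Rightarrow l'_0$, one of the following holds:
\begin{itemize}
\item some $t_i$ lacks the symbol prescribed at a non-variable position of $l'_i$;
\item two occurrences of one variable in $l'_0,\dots,l'_n$ address different subterms $u\neq u'$ of the terms $t_i$.
\end{itemize}
The first condition is MSO-definable. For the second, write $u$ and $u'$ in prefix notation. Neither word is a proper prefix of the other. So $u\ne u'$ exactly when there are differently labelled cells $c$ in $u$ and $c'$ in $u'$ with $|X|=|X'|$, where $X$ and $X'$ are the sets of cells preceding them in preorder in $u$ and $u'$. These sets are MSO-definable from $c$ and $c'$.

Being unconfirmed is thus a finite disjunction of statements of the following form: there are vertex sets that satisfy an MSO formula and whose sizes satisfy a system of linear equations. By Lemma~\ref{lem:tw} and Theorem~\ref{thm:parikh}, we can decide whether the graph of some basic tuple satisfies one of them.
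\end{proof}

\begin{thm}\label{thm:main}
Static equivalence is decidable for single-track TRSs, with the TRS and the private symbols as part of the input. This holds even if the two frames are evaluated by different single-track TRSs.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:conf}(1) and~(2), $\phi\approx\psi$ holds exactly when $\mathrm{Conf}(\phi,\psi)$ and $\mathrm{Conf}(\psi,\phi)$ both hold. These are decidable by Lemma~\ref{lem:conf}(3).
\end{proof}

\section{Single-Track Systems Under Homomorphic Encryption}\label{sec:hom}

Let $R$ be a single-track TRS over $\Sigma$. Add public constructors $\f{he}$ and $\f{hpk}$ without header places, and a public destructor $\f{hd}$. For each public $f\in\Sigma$ of arity $n\ge1$, add a public destructor $\hat f$ that evaluates $f$ under encryption. The TRS $\Rh$ consists of $R$, the rule $\f{hd}(\f{he}(x,\f{hpk}(y)),y)\to x$, and the \emph{lifted} rules
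\[
\hat f(\f{he}(l_1,y),\dots,\f{he}(l_n,y))\to\f{he}(r,y).
\]
Here $y$ is a new variable, and $f(l_1,\dots,l_n)\to r$ is a rule of $R$ or, if $f$ is a constructor, its composition. For example, an attacker can pair two encrypted messages, project an encrypted pair, or unblind an encrypted signature. Frames may contain the new symbols.

A lifted rule with $n\ge2$ compares the key $y$ and keeps it, which violates (S1). We show that finitely many keys suffice. For a finite set $K$ of ground $\Rh$-normal forms, let $R_K$ be $\Rh$ with each lifted rule replaced by its instances with $y\in K$.

Both $\Rh$ and $R_K$ terminate, since each step lowers the number of destructor occurrences that root a reducible subterm. Their critical pairs are those of $R$, possibly placed under $\f{he}$, so both are convergent. A lifted rule with a ground key has the same blocks and the same kinds of survivors as the rule it comes from. Hence $R_K$ is single-track.

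\begin{lem}\label{lem:keys}
Evaluate a frame $\phi$ by $\Rh$ or by some $R_K$. If $\f{he}(t,u)$ is a subterm of a value and $u\notin st(\phi)$, then $t$ and $u$ are deducible.
\end{lem}

\begin{proof}
We use induction on recipes. A new subterm rooted by $\f{he}$ arises either by composition, where the claim is clear, or as the result $\f{he}(r\theta,u)$ of a lifted rule. In the second case $u$ and all $l_i\theta$ are deducible by induction, and applying $f$ gives $r\theta$.
\end{proof}

\begin{thm}\label{thm:hom}
For every single-track TRS $R$, deduction and static equivalence modulo $\Rh$ are decidable, uniformly in $R$.
\end{thm}

\begin{proof}
Let $n_0$ be a public name, $K\supseteq st(\phi)\cup\{n_0\}$ and $K'\supseteq st(\psi)\cup\{n_0\}$. We call evaluation by $\Rh$ \emph{full}. We call evaluation of $\phi$ by $R_K$ and of $\psi$ by $R_{K'}$ \emph{restricted}.

We begin with an observation that holds for either kind of evaluation, provided the frames are equivalent for it. Suppose that in $\phi$ the values of $\zeta_1,\dots,\zeta_n$ match a lifted rule of $\Rh$ for $\hat f$ with a key outside $st(\phi)$. By Lemma~\ref{lem:keys}, there are recipes $\xi_i$ and $\kappa$ such that the tests
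\[
\zeta_i=\f{he}(\xi_i,\kappa),\qquad
\hat f(\f{he}(\xi_1,n_0),\dots,\f{he}(\xi_n,n_0))=\f{he}(f(\xi_1,\dots,\xi_n),n_0)
\]
hold in $\phi$. They then hold in $\psi$. So in both frames the values of the $\zeta_i$ match a lifted rule of $\Rh$. Its key is the value of $\kappa$, and its result is the value of $\f{he}(f(\xi_1,\dots,\xi_n),\kappa)$. The same is true with the frames exchanged.

\smallskip\noindent
\emph{Restricted equivalence implies full equivalence.}
By induction on a recipe $\zeta=g(\zeta_1,\dots,\zeta_n)$, we find a recipe $\zeta^*$ whose restricted values in the two frames are the full values of $\zeta$. We take $g(\zeta_1^*,\dots,\zeta_n^*)$, unless the root step uses a lifted rule with a key outside $K$ in $\phi$ or outside $K'$ in $\psi$. In that case the observation, applied to the $\zeta_i^*$, provides $\zeta^*=\f{he}(f(\xi_1,\dots,\xi_n),\kappa)$. The implication follows.

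Now take $\psi=\phi$ and $K=K'=st(\phi)\cup\{n_0\}$. The construction shows that an $\Rh$-normal form deducible modulo $\Rh$ is deducible modulo $R_K$, and the converse is clear. So deduction is decidable by Theorem~\ref{thm:ded}.

\smallskip\noindent
\emph{Choice of keys.}
As deduction is decidable, we can compute a finite set $Z$ of recipes that contains $n_0$, a recipe in $\phi$ for each deducible member of $st(\phi)$, and a recipe in $\psi$ for each deducible member of $st(\psi)$. Let $K$ consist of $st(\phi)$ and the full values of $Z$ in $\phi$. Define $K'$ in the same way from $\psi$. Every deducible member of $K$ or $K'$ is the value of a recipe in $Z$. So if the frames are fully equivalent, then
\begin{itemize}
\item[$(*)$] a recipe has its full value in $\phi$ in $K$ exactly when it has its full value in $\psi$ in $K'$.
\end{itemize}

\smallskip\noindent
\emph{For these keys, full equivalence implies restricted equivalence.}
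Suppose not. By symmetry and Lemma~\ref{lem:clean}, there is a test without $\sharp$ that is clean and violating for the restricted evaluation. We show by induction that the restricted and full values of its subrecipes agree in both frames, which contradicts full equivalence.

In $\phi$ they agree because the test is clean and $\mathcal G$ consists of $\Rh$-normal forms. A first disagreement in $\psi$ would come from a lifted rule with a key outside $K'$. By the observation for the full evaluation, this key is the value of a recipe $\kappa$, and in $\phi$ a lifted rule applies at the same node with the value of $\kappa$ as its key. The two evaluations agree in $\phi$, so that key is in $K$. This contradicts $(*)$.

\smallskip
Full equivalence therefore coincides with restricted equivalence for these computable $K$ and $K'$. The latter is decidable by Theorem~\ref{thm:main}.
\end{proof}

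\section{Relation to Existing Notions and Procedures}\label{sec:rel}

\subsection{Saturation Procedures}
The procedures of Abadi and Cortier~\cite{AC06}, YAPA~\cite{BCD13} and KISS~\cite{CDK12} compute from one frame a finite set of equations and check it in the other frame. When they succeed, they decide static inclusion. By Theorem~\ref{thm:incl}, no method of this kind covers all single-track systems. A frame with no finite complete set of tests, in a theory with private functions, also appears in~\cite{MLB26}.

Berrima, Ben Rajeb and Cortier~\cite{BBC11} decide both knowledge problems in polynomial time for two particular e-voting theories, one of which has re-encryption. Their theories contain rules that we do not cover. Damanik and Tiu~\cite{DT26} study deduction for erasing string and term rewrite systems, and prove it undecidable for a simultaneous variable-lifting system.

\subsection{Automata and Tree-Width}
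Theorem~\ref{thm:ded} is close in spirit to known results on the Horn clause class $\mathcal H_1$~\cite{NNS02}, which also restricts how connected variables may reach the head of a clause, and on tree automata with one memory~\cite{CC05}. Those results concern reachability. Chr\'etien, Cortier and Delaune~\cite{CCD15} decide trace equivalence for deterministic one-variable protocols without pairs, by reduction to the equivalence of deterministic pushdown automata. We neither use nor recover that result.

Several of our tools are borrowed. Bounding the tree-width of computations with storage is the method of Madhusudan and Parlato~\cite{MP11}. Detecting a difference between two outputs by counting positions is the method of Engelfriet and Maneth~\cite{EM06}. Case~2 of Lemma~\ref{lem:pump} extends the classical pumping argument for pushdown automata. Lemma~\ref{lem:transfer} was suggested by bounded cancellation for automorphisms of free groups~\cite{Coo87}.

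\section{Conclusions and Future Work}\label{sec:concl}

We have given a rule-by-rule syntactic condition on convergent destructor systems under which deduction and static equivalence are decidable. It allows hidden data to grow and shrink without bound, and decidability survives one layer of deterministic homomorphic encryption. Static inclusion is undecidable under the same condition.

Three questions remain open. The first is the complexity of static equivalence for single-track systems, since our procedure goes through MSO and is not practical. The second is whether survivors may be compared in general, and whether the separation of constructors from destructors can be removed. Both would be needed for a class that also contains all subterm convergent systems. The third concerns randomized homomorphic encryption in which the plaintext and the randomness grow together. Such a theory has two tracks, but they grow in lockstep, so the reductions of Section~\ref{sec:undec} do not apply to it directly.

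\end{document}
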